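\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}{\mathrm F}
\newcommand{\col}{\operatorname{col}}

\title{Simultaneous inference for generalized linear models\\
with nearly as many unmeasured confounders as samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
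\maketitle

\begin{abstract}
Hidden batches, cell states and other unrecorded factors can bias every test in a
differential expression study. For count responses, existing methods of adjustment are
justified when the number $r$ of such confounders is small. We show that, with $n$ samples
and $p$ genes, $r$ can be as large as $(n\wedge p)^{1-a}$ for any fixed $a>0$. The exponent
is optimal. The result covers Poisson, negative binomial, gamma and Gaussian responses with
any smooth link, under a lower bound on the singular values of the latent component. It also
allows $n^{1-a}$ observed covariates. Our estimator of each direct effect is asymptotically
normal, with the variance of an oracle that observes the confounders. It runs in polynomial
time and does not take $r$ as an input. In contrast, maximum likelihood can fail once $r$ is
of order $\sqrt n$, even when the confounders are observed. The main tool is an iteration
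that converts the generalized linear model into a linear factor model with negligible bias.
We also obtain family-wise error control, and false discovery rate control for the
Benjamini--Hochberg procedure when the number of discoveries diverges.
\end{abstract}

\section{Introduction}

A differential expression study compares thousands of genes between groups of samples. The
groups usually differ in unrecorded ways as well, and these differences act on many genes at
once. Since the work of \citet{leek} and \citet{gagnon}, the standard remedy has been to model
them as latent factors and to estimate the factors from the expression matrix itself. Large
studies are assembled from many batches, donors and cell states, so the number of factors
can be expected to grow with the sample size.

For linear models, \citet{cate} showed that the adjusted estimator can be as accurate as one
that observes the confounders. \citet{mckennan} treated weaker factors, and \citet{bing}
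treated high-dimensional covariates. Sequencing data, however, are counts. \citet{du}
therefore studied the generalized linear model with $n\times p$ linear predictor
$\Theta=XB^\top+Z\Gamma^\top$, where $X$ contains $d$ observed covariates and $Z$ contains
$r$ confounders that may depend arbitrarily on $X$. Their main theorem gives asymptotic
normality of a debiased estimator of each direct effect. It assumes a canonical link,
separated factor eigenvalues and $n/\log(nd)=o(p^{3/2})$. It also requires sample splitting
and the solution of a nonconvex program. The number $r$ must be known, and it is bounded:
their conditions $\|\gamma_j\|\le C$ and $\Gamma^\top\Gamma/p\succeq I/C$ imply $r\le C^3$.

Later work has extended this theory in other directions. \citet{ouyanga} avoid sample
splitting and weaken the identification condition, building on likelihood theory for
generalized factor models \citep{fawang}. \citet{ouyangb} allow high-dimensional covariates
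with sparse effects. Both work with a small, prespecified number of factors. \citet{ghive}
give approximate inference for the same type of model, and \citet{huang} give algorithmic and
inferential guarantees for generalized factor models with missing entries. Likelihood
methods face a classical obstacle when $r$ is large: each gene has $r$ nuisance loadings, and
fitting them can bias the direct effect by order $r/n$ (Proposition~\ref{prop:mle}). We know
of no earlier inference result for nonlinear models with hidden confounders that allows
$r\gg\sqrt n$.

This paper allows $r$ to grow almost linearly in $n\wedge p$. Theorem~\ref{thm:main} proves
asymptotic normality with the oracle variance, at a polynomial rate and uniformly over genes.
Its principal condition is that the nonzero singular values of the latent component exceed
the noise level by an arbitrarily small power of $n$. The covariates and confounders may be
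deterministic, and the link need not be canonical. In particular, the theorem covers the
negative binomial model with log link, whose theory \citet{du} left open. For Gaussian,
Poisson and negative binomial responses, their setting is a special case
(Corollary~\ref{cor:dwr}). Our method does not cover Bernoulli or binomial responses.

The procedure has three parts. First, we replace each count by a polynomial in that count,
whose mean approximates the linear predictor to high order near a current guess. Second, we
denoise the resulting matrix and repeat. Each round halves the bias in Frobenius norm, while
the random error stays small in every entry and enters the next bias only through a high
power. Third, we combine balancing weights with higher-order corrections to reach the oracle
variance.

Several ingredients are borrowed. Independent copies of the data come from thinning
\citep{thinning}. Unbiased estimation of an approximating polynomial is standard in
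functional estimation \citep{jiao,wu}, and high-order insensitivity to a pilot value is the
idea of \citet{waterman} and \citet{bonhomme}. Taylor corrections built from independent
copies follow \citet{robins} and \citet{koltchinskii}. Our denoiser is a variant of the
generalized Nystr\"om approximation \citep{nakatsukasa}, and our weights are approximate
balancing weights \citep{athey}. The new elements are the contraction argument that
linearizes the model and the inference theorem that results from it.

\paragraph{Organization and Notation.}
Section~\ref{sec:model} describes the model. Sections~\ref{sec:est} and~\ref{sec:inf} treat
estimation and inference. All proofs are in the appendix.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_\fro$ the Frobenius
norm, and $\|\cdot\|_{\max}$ the largest absolute entry. The orthogonal projection onto
$\col(A)$ is $P_A$, and $P_A^\perp=I-P_A$. Standard basis vectors are written $e_j$. For a
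set $\cC$ of genes, a subscript $\cC$ keeps the rows or columns that belong to those genes.
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has
probability $O(n^{-A})$ for every $A$. We write $\xi\prec a$ or $\xi=O_\prec(a)$ if, for
every $c>0$, $|\xi|\le n^ca$ w.o.p. Such statements survive unions over polynomially many
indices. The constants in them and in $\lesssim$ depend on the model only through $\kappa$,
$C$, $h$ and $\cR$, which are introduced below.

\section{Modeling Differential Expression}\label{sec:model}

\subsection{Generalized linear model with many hidden confounders}

We observe $X\in\RR^{n\times d}$ and independent responses $y_{ij}$ with
\[
\EE y_{ij}=\mu_{ij}=h(\theta_{ij}),\qquad \Theta=(\theta_{ij})=XB^\top+Z\Gamma^\top .
\]
The matrices $B\in\RR^{p\times d}$, $Z\in\RR^{n\times r}$ and $\Gamma\in\RR^{p\times r}$ are
unknown, and so is $r\ge1$. Row $j$ of $\Gamma$ is $\gamma_j^\top$. We condition on $X$ and
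$Z$, so no model for their dependence is needed. The inverse link $h$ is known. The law of
$y_{ij}$ is $F_{\mu_{ij},1}$ for one of the families in Table~\ref{tab:fam}, with a known
parameter $\phi=\phi_j$ and variance function $V=V_j$. The targets are the direct effects
$b_{j1}$ of the first covariate.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Family & $F_{\mu,q}$, $0<q\le1$ & $V(\mu)$ & $\pi_k(y)$\\
\midrule
Poisson & mean $q\mu$ & $\mu$ & $(y)_k/q^k$\\
Negative binomial & mean $q\mu$, size $q\phi$ & $\mu+\mu^2/\phi$ & $\phi^k(y)_k/(q\phi)^{(k)}$\\
Gamma & mean $q\mu$, shape $q\phi$ & $\mu^2/\phi$ & $\phi^ky^k/(q\phi)^{(k)}$\\
Gaussian & mean $q\mu$, variance $q\phi$ & $\phi$ & $(\phi/q)^{k/2}\mathrm{He}_k(y/\sqrt{q\phi})$\\
\bottomrule
\end{tabular}
\caption{If $y\sim F_{\mu,q}$, then $\operatorname{Var}y=qV(\mu)$ and $\EE\pi_k(y)=\mu^k$.
Here $(x)_k$ and $x^{(k)}$ are falling and rising factorials, and $\mathrm{He}_k$ is the
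monic Hermite polynomial for the standard normal law.}\label{tab:fam}
\end{table}

The matrix $B$ is not identified without a further condition, because
$(B-\Gamma A,\,Z+XA^\top)$ gives the same $\Theta$ for every $A$. We fix a known
\emph{reference set} $\cC\subseteq[p]$ and impose
\begin{equation}\label{eq:norm}
\Gamma_\cC^\top B_\cC=0 .
\end{equation}
Write $b_\cC=(b_{l1})_{l\in\cC}$ and $v_j=\Gamma_\cC(\Gamma_\cC^\top\Gamma_\cC)^{-1}\gamma_j$.

\begin{proposition}[Identification]\label{prop:id}
Let $\Theta=XB^{0\top}+Z^0\Gamma^\top$, where $[X,Z^0]$ and $\Gamma_\cC$ have full column
rank. Exactly one pair $(B,Z)=(B^0-\Gamma A,\,Z^0+XA^\top)$ satisfies \eqref{eq:norm}. For
this pair $b_{j1}=b^0_{j1}-v_j^\top b^0_\cC$, and
\begin{equation}\label{eq:id}
b_{j1}=c^\top(\Theta e_j-\Theta_\cC v_j)\qquad\text{whenever }X^\top c=e_1 .
\end{equation}
Moreover, $v_j$ is the minimum-norm solution of $P_X^\perp\Theta_\cC v=P_X^\perp\Theta e_j$.
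\end{proposition}

The choice $\cC=[p]$ gives the constraint $P_\Gamma B=0$ of \citet{du}. If $\cC$ consists of
negative control genes, so that $b^0_\cC=0$, then $b_{j1}=b^0_{j1}$ for every gene, however
dense the other effects are. Remark~\ref{rem:sparse} treats sparse effects without controls.

\subsection{Independent copies by thinning}

Let $q_0,\dots,q_m$ be positive and sum to one. The sum of independent variables with laws
$F_{\mu,q_0},\dots,F_{\mu,q_m}$ has law $F_{\mu,1}$. Their conditional law given the sum does
not involve $\mu$. For the four families it is multinomial, Dirichlet-multinomial, scaled
Dirichlet and Gaussian, respectively \citep{thinning}. Sampling from this law in every entry
splits $Y$ into independent \emph{pieces}, with entries distributed as $F_{\mu_{ij},q_l}$.

We use one main piece $Y^\circ$ with share $q_0$, and $O(\log^2n)$ auxiliary pieces, each with
share $q=(\log n)^{-3}$. Hence $q_0\to1$, and the splitting costs nothing to first order. An
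auxiliary piece is \emph{fresh} if it has not yet been used.

\section{Estimation}\label{sec:est}

We assume \eqref{eq:norm} and the following conditions, for fixed constants $\kappa>0$ and
$C>1$. The constant $\kappa$ can be arbitrarily small.

\begin{assumption}[Model parameters]\label{a:model}
All $\theta_{ij}$ lie in a known compact interval $\cR$. On $\cR$, the function $h$ is
infinitely differentiable, $h'>0$, and $h>0$ unless the family is Gaussian. In addition,
$\phi_j\in[C^{-1},C]$ and $p\le n^C$.
\end{assumption}

\begin{assumption}[Covariates]\label{a:cov}
The matrix $X$ has full column rank, $\|Xe_1\|^2\le Cn$,
\[
\max_i\,(P_X)_{ii}\le n^{-4\kappa},\qquad\text{and}\qquad \|P_XP_Z\|\le1-C^{-1}.
\]
\end{assumption}

\begin{assumption}[Latent component]\label{a:latent}
The $r$th singular value $\sigma_*$ of $Z\Gamma_\cC^\top$ satisfies
\[
\sigma_*^2\ge n^{4\kappa}m_*,\qquad m_*:=\max\{n,\ p,\ n\|b_\cC\|\}.
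\]
\end{assumption}

Boundedness of $\Theta$ is also assumed by \citet{du}. Assumption~\ref{a:cov} says that no
sample has high leverage and that the canonical correlations between covariates and
confounders stay away from one. Assumption~\ref{a:latent} places no restriction on the
spacing of the singular values.

\begin{remark}[The number of latent factors]\label{rem:r}
Since $r\sigma_*^2\le\|\Theta\|_\fro^2\lesssim np$, the largest possible order of
$\sigma_*^2$ is $np/r$. At this order, Assumption~\ref{a:latent} reads
\[
r\lesssim n^{-4\kappa}\min\{n,\ p,\ p/\|b_\cC\|\}.
\]
As an example, let $Z$ indicate $r=o(p)$ hidden batches of equal size. Let the batch effects
$\gamma_{jk}$ be i.i.d., bounded and centered, with positive variance, and let half of the
genes be negative controls. Then $\sigma_*^2\asymp np/r$ with probability tending to one, and
$b_\cC=0$. If $X$ is a balanced treatment indicator, Assumption~\ref{a:cov} holds for
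$\kappa<1/4$ whenever the treated fraction of each batch is bounded away from one.

When $\log p\asymp\log n$, we can therefore take $r=(n\wedge p)^{1-a}$ for any $a>0$. The
exponent cannot be improved. If $r\ge n\wedge p$, then $Z$ may span $\RR^n$ or $\Gamma$ may
span $\RR^p$, and in either case any direct effect can be absorbed into the latent component.
\end{remark}

The procedure uses the constants
\[
\eps=n^{-\kappa},\qquad D=\lceil(C+5)/\kappa\rceil,\qquad T=\lceil\log^2n\rceil ,
\]
and any deterministic ridge parameter $\lambda$ with
\begin{equation}\label{eq:lambda}
n^{2\kappa}m_*\le\lambda\le n^{-2\kappa}\sigma_*^2 .
\end{equation}
The left endpoint involves neither $r$ nor $\sigma_*$. With negative controls it equals
$n^{2\kappa}(n\vee p)$.

\begin{algo}[Confounder adjustment by iterated linearization]\label{alg}\leavevmode
\begin{enumerate}
\item \textbf{Thinning.} Split $Y$ into $Y^\circ$ and $(T+D)(D+2)+2D+2$ auxiliary pieces.
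\item \textbf{Linear predictors.} Start from any fixed $\hat\Theta^0\in\cR^{n\times p}$. For
$t=1,\dots,T$, compute $\cD(\hat\Theta^{t-1})$ by \eqref{eq:den} and clip its entries to
$\cR$ to get $\hat\Theta^t$. Set $\hat\Theta=\hat\Theta^T$.
\item \textbf{Corrections.} For each gene, compute the working responses \eqref{eq:work}, the
weights \eqref{eq:weights} and the coefficients \eqref{eq:v}.
\item \textbf{Output.} Return the estimates and standard errors given by \eqref{eq:bhat}.
\end{enumerate}
\end{algo}

After thinning, the algorithm only evaluates entrywise functions, multiplies matrices and
solves linear systems.

\subsection{Pseudo-responses}

Table~\ref{tab:fam} shows that any polynomial in $\mu$ has an unbiased estimator based on a
single observation. We need a polynomial that is very accurate near a guess $t$ and improves
on the guess everywhere.

\begin{lemma}[Approximation of the link]\label{lem:poly}
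There are an integer $k_0$ and continuous functions $\beta_0,\dots,\beta_{k_0}$ on $\cR$,
depending only on $h$, $\cR$ and $D$, such that for all $\theta,t\in\cR$,
\[
\Big|\sum_{k=0}^{k_0}\beta_k(t)h(\theta)^k-\theta\Big|
\le\frac1{12}\min\{|\theta-t|,\ |\theta-t|^D\}.
\]
\end{lemma}

Given a guess $\Theta'\in\cR^{n\times p}$ and a fresh piece $Y'$, define a
\emph{pseudo-response at $\Theta'$} by
\[
\Psi=(\psi_{ij}),\qquad \psi_{ij}=\sum_{k=0}^{k_0}\beta_k(\theta'_{ij})\,\pi_k(y'_{ij}).
\]
Conditionally on the earlier pieces, $\Psi$ has independent entries and mean
$\Theta+\Delta(\Theta')$, where
\begin{equation}\label{eq:Delta}
|\Delta(\Theta')_{ij}|\le\frac1{12}
\min\{|\theta'_{ij}-\theta_{ij}|,\ |\theta'_{ij}-\theta_{ij}|^D\}.
\end{equation}

\subsection{Estimation of the linear predictors}

Take $D+2$ pseudo-responses $\Psi_0,\dots,\Psi_{D+1}$ at $\Theta'$, from distinct fresh
pieces. Append the covariate space as noiseless columns, and form a ridge inverse:
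\[
\bar\Psi_l=\big[\Psi_l,\ \eps^{-1}\sqrt\lambda\,P_X\big],\qquad
M=\bar\Psi_0^\top(\bar\Psi_0\bar\Psi_0^\top+\lambda I)^{-1}.
\]
Let $\cD(\Theta')$ consist of the first $p$ columns of
\begin{equation}\label{eq:den}
\sum_{l=1}^D\bar\Psi_1M\,(I-\bar\Psi_2M)\cdots(I-\bar\Psi_lM)\,\bar\Psi_{l+1},
\end{equation}
where the term with $l=1$ is $\bar\Psi_1M\bar\Psi_2$. Each call of $\cD$ uses new pieces.

\begin{proposition}[One denoising step]\label{prop:den}
Suppose that Assumptions~\ref{a:model}--\ref{a:latent} and \eqref{eq:lambda} hold. Uniformly
over fixed $\Theta'\in\cR^{n\times p}$, $a\in\RR^n$ and $j\in[p]$, we have
$\cD(\Theta')=\Theta+S+N$, where
\[
\|S\|_\fro\le3\|\Delta(\Theta')\|_\fro+n^{-1}\ \text{ w.o.p.},\qquad
\|N\|_{\max}\prec\eps,\qquad a^\top Ne_j\prec\|a\| .
\]
\end{proposition}

The use of two norms matters here. A projection of rank $r$ can inflate the largest entry of
a bias by a factor $\sqrt r$, so we track the systematic error $S$ in Frobenius norm only.
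The first bound in \eqref{eq:Delta} contracts $S$, and the second bound suppresses the
contribution of $N$ to the next bias.

\begin{theorem}[Estimation error of $\hat\Theta$]\label{thm:est}
Under Assumptions~\ref{a:model}--\ref{a:latent} and \eqref{eq:lambda},
\[
\|\hat\Theta-\Theta\|_{\max}\prec\eps,\qquad\text{and}\qquad
\|\Delta(\hat\Theta)\|_\fro\le3/n\ \text{ w.o.p.}
\]
\end{theorem}

Pseudo-responses at $\hat\Theta$ therefore follow a linear factor model with independent
noise and negligible bias.

\section{Inference}\label{sec:inf}

\subsection{Weighted higher-order bias correction}

Let $U=[X,Z]$, $w_{ij}=h'(\theta_{ij})^2/V_j(\mu_{ij})$ and
$W_j=\operatorname{diag}(w_{1j},\dots,w_{nj})$. If $Z$ were observed, the Cram\'er--Rao bound
for $b_{j1}$ in the regression of gene $j$ on $U$ would be $\sigma_j^2/n$, where
\[
\sigma_j^2=n\,e_1^\top(U^\top W_jU)^{-1}e_1=n\sum_{i=1}^n\frac{(c^*_{ij})^2}{w_{ij}},
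\qquad c_j^*=W_jU(U^\top W_jU)^{-1}e_1 .
\]
We call $\sigma_j^2$ the oracle variance. When $r$ is large, it is not enough to imitate the
oracle's likelihood fit. The following example is of the type introduced by \citet{neyman}.

\begin{proposition}[Failure of maximum likelihood]\label{prop:mle}
For every $\rho\in(0,\infty]$ there is a sequence of Poisson models with log link that
satisfies Assumptions~\ref{a:model}--\ref{a:latent}, has $r/\sqrt n\to\rho$, and contains a
gene $j$ with the following property. The maximum likelihood estimator $\check b_{j1}$
computed with the true $Z$ satisfies $\sqrt n(\check b_{j1}-b_{j1})/\sigma_j\to
\cN(-\rho/2,1)$ in distribution. For $\rho=\infty$, this means divergence to $-\infty$ in
probability.
\end{proposition}

Our estimator is a sample version of \eqref{eq:id}. It has three components.

\paragraph{Working responses.}
Pseudo-responses are too noisy to give the oracle variance, so we estimate $\Theta e_j$ from
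the main piece. Let $\tilde\Theta^{(1)},\dots,\tilde\Theta^{(D)}$ be the results of $D$ calls
of $\cD(\hat\Theta)$. Define $\tilde y_j=(\tilde y_{ij})_{i\le n}$ by
\begin{equation}\label{eq:work}
\tilde y_{ij}=\hat\theta_{ij}+\frac1{h'(\hat\theta_{ij})}
\bigg\{\frac{y^\circ_{ij}}{q_0}-h(\hat\theta_{ij})
-\sum_{k=2}^D\frac{h^{(k)}(\hat\theta_{ij})}{k!}
\prod_{l=1}^k\big(\tilde\theta^{(l)}_{ij}-\hat\theta_{ij}\big)\bigg\}.
\end{equation}
Without the sum over $k$, this is the usual working response of Fisher scoring.

\paragraph{Weights.}
Take fresh pseudo-responses $\Psi_0,\dots,\Psi_{2D+1}$ at $\hat\Theta$, and let $\hat w_{ij}$
be $w_{ij}$ evaluated at $\hat\theta_{ij}$. Set
\begin{equation}\label{eq:weights}
\hat c_j=\operatorname*{argmin}_{c:\ X^\top c=e_1}\
\sum_{i=1}^n\frac{c_i^2}{\hat w_{ij}}+\frac1\lambda\|\Psi_{0,\cC}^\top c\|^2 .
\end{equation}
The penalty balances the reference genes, and through them the confounders.

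\paragraph{Regression on the reference genes.}
The remaining imbalance is removed with an estimate of $v_j$. Let $Q=P_X^\perp\Psi_{0,\cC}$
and $H=(QQ^\top+\lambda I)^{-1/2}P_X^\perp$. Starting from $\hat v_j^0=0$, iterate
\begin{equation}\label{eq:v}
\hat v_j^l=\hat v_j^{l-1}+\Psi_{2l-1,\cC}^\top H^\top H
\big(\Psi_{2l}e_j-\Psi_{2l,\cC}\hat v_j^{l-1}\big),\qquad l=1,\dots,D .
\end{equation}

The final estimates are
\begin{equation}\label{eq:bhat}
\hat b_{j1}=\hat c_j^\top\big(\tilde y_j-\Psi_{2D+1,\cC}\hat v_j^D\big),\qquad
\hat\sigma_j^2=\frac n{q_0}\sum_{i=1}^n\frac{\hat c_{ij}^2}{\hat w_{ij}} .
\end{equation}
We compare them with the oracle scores
\[
\xi_j=\frac{\sqrt{nq_0}}{\sigma_j}\sum_{i=1}^nc^*_{ij}\,
\frac{y^\circ_{ij}/q_0-\mu_{ij}}{h'(\theta_{ij})},
\]
which are independent across genes and have mean zero and variance one.

\begin{theorem}[Asymptotic normality with many confounders]\label{thm:main}
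Under Assumptions~\ref{a:model}--\ref{a:latent} and \eqref{eq:lambda},
\[
\max_{j\le p}\bigg|\frac{\sqrt n(\hat b_{j1}-b_{j1})}{\hat\sigma_j}-\xi_j\bigg|\prec n^{-\kappa},
\qquad
\max_{j\le p}\bigg|\frac{q_0\hat\sigma_j^2}{\sigma_j^2}-1\bigg|\prec n^{-\kappa},
\]
where $q_0=1-O(1/\log n)$. Consequently, for every $\kappa'<\kappa$,
\[
\max_{j\le p}\ \sup_{x\in\RR}\bigg|\PP\bigg(\frac{\sqrt n(\hat b_{j1}-b_{j1})}{\hat\sigma_j}
\le x\bigg)-\Phi(x)\bigg|=O(n^{-\kappa'}).
\]
The bounds are uniform over all $p$, $d$, $r$ and all parameters that satisfy the assumptions.
\end{theorem}

To compare with \citet{du}, we recall their Assumptions 1--3. The entries of $\Theta$ lie in
a fixed compact interval with probability tending to one. The covariates, and the residuals
of the confounders after linear projection on them, are i.i.d.\ sub-Gaussian vectors whose
second moment matrices have eigenvalues in $[C^{-1},C]$. The rows of $B$ and $\Gamma$ have
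norm at most $C$, and $\Gamma^\top\Gamma/p\succeq I/C$. Their main theorem further requires
\begin{equation}\label{eq:ratio}
\|P_\Gamma B\|_{1,1}=O\big(p^{k/2}\|P_\Gamma B\|_\fro\big)\quad\text{for some }k<1,
\end{equation}
where $\|\cdot\|_{1,1}$ is the sum of the absolute entries.

\begin{corollary}[Bounded number of confounders]\label{cor:dwr}
Let the responses be Gaussian, Poisson or negative binomial with canonical link, and assume
the conditions just listed. If $p\ge n^a$ and $d\le n^{1-a}$ for some $a\in(0,1)$, then
$\sqrt n(\hat b_{j1}-b_{j1})/\hat\sigma_j\to\cN(0,1)$ in distribution for each $j$. Here
Algorithm~\ref{alg} is run on the $p'$ genes in $\cC\cup\{j\}$, where $\cC$ is a uniformly
random set of $p\wedge n^2$ genes, with $\kappa=a/10$ and
$\lambda=2Cn^{2\kappa}\max\{p',n\sqrt{p'}\}$.
\end{corollary}

Their eigenvalue spacing condition and their conditions $n/\log(nd)=o(p^{3/2})$ and
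$\log p=o(n)$ are not needed. The standard errors also differ: theirs is computed from $X$
alone, while $\hat\sigma_j$ accounts for the correlation between $X$ and $Z$.

\begin{remark}[Sparse effects without controls]\label{rem:sparse}
Suppose that the effects of interest $B^0$ do not satisfy \eqref{eq:norm}. The entry of $v_j$
indexed by $l\in\cC$ is $v_l^\top v_j$, which is $O(n/\sigma_*^2)$ by \eqref{eq:perp} below.
Proposition~\ref{prop:id} then gives
$|b_{j1}-b^0_{j1}|\lesssim n\|b^0_\cC\|_1/\sigma_*^2$. Since $\sigma_j\gtrsim1$, asymptotic
normality also holds around $b^0_{j1}$ if $\|b^0_\cC\|_1=o(\sigma_*^2n^{-3/2})$. When
$\sigma_*^2\asymp np/r$, this is $r\sqrt n\,\|b^0_\cC\|_1/p\to0$. For bounded $r$ it is the
sparsity condition of \citet{cate}.
\end{remark}

\subsection{Simultaneous inference}

Let $t_j=\sqrt n\,\hat b_{j1}/\hat\sigma_j$, $\mathsf p_j=2\{1-\Phi(|t_j|)\}$ and
$\cN_p=\{j:b_{j1}=0\}$. Fix $\alpha\in(0,1)$. The procedure of \citet{bh} rejects the $R$
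smallest $p$-values, where $R=\max\{k:\mathsf p_{(k)}\le\alpha k/p\}$ and $\max\emptyset=0$.

\begin{proposition}[Simultaneous inference]\label{prop:sim}
Under the conditions of Theorem~\ref{thm:main}, the following statements hold.
\begin{enumerate}
\item[(a)] If $|\cN_p|\to\infty$, then
$|\cN_p|^{-1}\sum_{j\in\cN_p}1\{\mathsf p_j\le\alpha\}\to\alpha$ in probability.
\item[(b)] $\limsup\PP(\mathsf p_j\le\alpha/p\text{ for some }j\in\cN_p)\le\alpha$.
\item[(c)] If $R\to\infty$ in probability, then the false discovery proportion is at most
$\alpha+o_\PP(1)$, and the false discovery rate is at most $\alpha+o(1)$. The condition on $R$
holds if the number of genes with $\sqrt n|b_{j1}|/\sigma_j\ge3\sqrt{\log p}$ diverges.
\end{enumerate}
\end{proposition}

Parts (a) and (b) extend the guarantees of \citet{du} to growing $r$, for polynomially many
genes. Part (c) proves, under a signal condition, the control that they observed in
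simulations. The condition and the argument for (c) follow \citet{liushao}.

\section{Discussion}

For count data, the number of unmeasured confounders can be almost as large as the smaller
dimension of the expression matrix, with no first-order loss relative to an oracle. The
reason is that a single count provides unbiased estimates of all powers of its mean. This
lets us remove the nonlinearity of the link entry by entry.

The same reason excludes binary responses, for which only affine functions of the mean can be
estimated without bias from one observation. Whether the same range of $r$ is attainable
there remains open. We have also assumed known dispersion parameters and, for simultaneous
inference, polynomially many genes. Finally, the guarantees are asymptotic. The degree $k_0$
and the hidden logarithmic factors grow as $\kappa$ decreases, and we have not studied the
procedure numerically.

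\appendix

\section*{Appendix}

Appendix~\ref{app:id} proves the identification result. Appendix~\ref{app:est} treats
estimation, Appendix~\ref{app:main} proves the main theorem, and Appendix~\ref{app:rest}
proves the remaining statements. Throughout, $n$ is sufficiently large.

\section{Proof of Proposition~\ref{prop:id}}\label{app:id}

Condition \eqref{eq:norm} forces $A=(\Gamma_\cC^\top\Gamma_\cC)^{-1}\Gamma_\cC^\top B^0_\cC$,
which gives the formula for $b_{j1}$. We have $B_\cC^\top v_j=0$ and
$\Gamma_\cC^\top v_j=\gamma_j$. Hence $\Theta_\cC v_j=Z\gamma_j$ and
$\Theta e_j-\Theta_\cC v_j=XB^\top e_j$, which proves \eqref{eq:id}. Since $P_X^\perp Z$ has
full column rank, the equation $P_X^\perp\Theta_\cC v=P_X^\perp\Theta e_j$ is equivalent to
$\Gamma_\cC^\top v=\gamma_j$. Its minimum-norm solution is $v_j$.\qed

\section{Estimation error of the linear predictors}\label{app:est}

\subsection{Preparatory definitions}

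Put $\omega=\eps\sqrt\lambda$ and $L=Z\Gamma_\cC^\top$. By \eqref{eq:norm}, $LB_\cC=0$.
Therefore
\begin{equation}\label{eq:order}
\Theta\Theta^\top\succeq\Theta_\cC\Theta_\cC^\top
=XB_\cC^\top B_\cC X^\top+LL^\top\succeq LL^\top\succeq\sigma_*^2P_Z .
\end{equation}
In particular $\sigma_*^2\lesssim np$. From \eqref{eq:lambda}, the choice of $D$, and the
bound $\max_i(P_X)_{ii}\ge1/n$, we get
\begin{equation}\label{eq:scales}
m_*\le\omega^2\lesssim np,\qquad \sqrt\lambda\le\eps\sigma_*,\qquad n^{-1}\le\eps^4,\qquad
\eps^{D/2}\,n\sqrt p\le n^{-3/2}.
\end{equation}

Concatenate orthonormal bases of $\col(X)$ and $\col(Z)$. The Gram matrix of the result has
smallest eigenvalue $1-\|P_XP_Z\|\ge1/C$, and its eigenvalues are the nonzero eigenvalues of
$P_X+P_Z$. Thus, for $x\in\col(X)$ and $z\in\col(Z)$,
\begin{equation}\label{eq:angle}
\|x\|^2+\|z\|^2\le C\|x+z\|^2,\qquad P_U\preceq C(P_X+P_Z).
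\end{equation}
Taking $x=-P_Xz$ gives $\|P_X^\perp z\|\gtrsim\|z\|$. Since
$P_X^\perp Lv_j=P_X^\perp\Theta e_j$, it follows that
\begin{equation}\label{eq:perp}
\|P_X^\perp Lv\|\gtrsim\sigma_*\|v\|\ \text{ for }v\in\col(\Gamma_\cC),\qquad
\|v_j\|\lesssim\sqrt n/\sigma_*\le1 .
\end{equation}
By \eqref{eq:order}, $(P_Z)_{ii}\lesssim p/\sigma_*^2\le\eps^4$. With \eqref{eq:angle} and
Assumption~\ref{a:cov}, this gives
\begin{equation}\label{eq:lev}
\max_i\|P_Ue_i\|\lesssim\eps^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:den}}

Write $\Delta=\Delta(\Theta')$, $\bar\Theta=[\Theta,\ \eps^{-1}\sqrt\lambda P_X]$,
$K=\bar\Theta+[\Delta,0]$ and $E_l=\bar\Psi_l-K$. The $E_l$ are independent and centered, and
$\|E_l\|\prec\omega$ by Lemma~\ref{lem:noise}. The entries of $\Theta+\Delta$ are bounded, and
each row of the appended block has norm at most $\eps^{-1}\sqrt\lambda\,\eps^2=\omega$. Hence,
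for $i\le n$ and $j\le p$,
\begin{equation}\label{eq:rows}
\|K^\top e_i\|\lesssim\omega,\qquad \|\bar\Psi_l^\top e_i\|\prec\omega,\qquad
\|Ke_j\|\lesssim\omega,\qquad \|K\|_\fro\lesssim n\sqrt p .
\end{equation}
We have $\|M\|\le\lambda^{-1/2}=\eps/\omega$. The matrices $\bar\Psi_0M$ and $M\bar\Psi_0$ are
symmetric with eigenvalues in $[0,1]$. Since $\|M\|\|E_l\|\prec\eps$, w.o.p.
\begin{equation}\label{eq:stable}
\|\bar\Psi_lM\|\le2,\qquad\|MK\|\le2,\qquad\|I-MK\|\le1+\sqrt\eps .
\end{equation}

Replacing $\bar\Psi_1,\dots,\bar\Psi_{D+1}$ by $K$ turns \eqref{eq:den} into $K-R_D$, where
\[
R_l=(I-KM)^lK=K(I-MK)^l .
\]
Let $S$ consist of the first $p$ columns of $K-R_D-\bar\Theta$, and let
$N=\cD(\Theta')-\Theta-S$.

\paragraph{Part (1) Bounding $S$.}
By \eqref{eq:order}--\eqref{eq:angle},
$\bar\Theta\bar\Theta^\top\succeq\eps^{-2}\lambda(P_Z+P_X)\succeq g^2P_U$ with
$g=\eps^{-1}\sqrt{\lambda/C}$. Also $\col(\bar\Theta)\subseteq\col(U)$. Every singular value
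of $\bar\Theta$ is therefore either zero or at least $g$.

Let $P$ project onto the left singular vectors of $K$ with singular value at least $g/2$. The
inequality of \citet{mirsky} states that the ordered singular values satisfy
$\sum_k\{s_k(K)-s_k(\bar\Theta)\}^2\le\|K-\bar\Theta\|_\fro^2$. If $s_k(K)<g/2$, then
$s_k(K)\le|s_k(K)-s_k(\bar\Theta)|$. Thus
\[
\|(I-P)K\|_\fro\le\|\Delta\|_\fro .
\]

Next, $I-KM=J+E_0M$ with $J=\lambda(\bar\Psi_0\bar\Psi_0^\top+\lambda I)^{-1}$. Here
$\|J\|\le1$ and $\|\bar\Psi_0^\top J\|\le\sqrt\lambda$. Since $\|Px\|\le(2/g)\|K^\top x\|$ for
all $x$,
\[
\|P(I-KM)\|\le\frac2g\big(\sqrt\lambda+\|E_0\|\big)+\|E_0\|\|M\|\prec\eps .
\]
Now decompose $R_l=P(I-KM)R_{l-1}+(I-P)K(I-MK)^l$. By \eqref{eq:stable}, w.o.p.
\[
\|R_l\|_\fro\le\sqrt\eps\,\|R_{l-1}\|_\fro+(1+\sqrt\eps)^D\|\Delta\|_\fro,\qquad 1\le l\le D.
\]
Hence $\|R_D\|_\fro\le\eps^{D/2}\|K\|_\fro+2\|\Delta\|_\fro\le n^{-1}+2\|\Delta\|_\fro$, by
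\eqref{eq:scales} and \eqref{eq:rows}. The claim follows from
$\|S\|_\fro\le\|\Delta\|_\fro+\|R_D\|_\fro$.

\paragraph{Part (2) Bounding $N$.}
Expand \eqref{eq:den} into a bounded number of signed monomials
$\bar\Psi_{l_1}M\bar\Psi_{l_2}\cdots M\bar\Psi_{l_k}$. In each of them $k\ge2$, and the indices
are distinct and nonzero. By telescoping, such a monomial contributes to $a^\top Ne_j$ the sum
$\sum_{m=1}^ku_m^\top E_{l_m}u_m'$, where
\[
u_m^\top=a^\top(\bar\Psi_{l_1}M)\cdots(\bar\Psi_{l_{m-1}}M),\qquad u'_m=(MK)^{k-m}e_j .
\]
The pair $(u_m,u'_m)$ is independent of $E_{l_m}$. By Lemma~\ref{lem:noise}, the $m$th term is
$O_\prec(\|u_m\|\|u'_m\|)$. By \eqref{eq:stable}, $\|u_m\|\lesssim\|a\|$ and
$\|u'_m\|\lesssim1$ w.o.p. This proves $a^\top Ne_j\prec\|a\|$.

Finally, let $a=e_i$. If $m>1$, then $\|u_m\|\prec\|\bar\Psi_{l_1}^\top e_i\|\|M\|\prec\eps$. If
$m=1$, then $k-m\ge1$, so $\|u'_m\|\prec\|M\|\|Ke_j\|\lesssim\eps$. In both cases the term is
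$O_\prec(\eps)$. A union bound over $(i,j)$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:est}}

Let $\delta_t=\|\Delta(\hat\Theta^t)\|_\fro$. In round $t$, apply Proposition~\ref{prop:den}
conditionally on the earlier pieces, and call the two errors $S^t$ and $N^t$. Then w.o.p.,
for all $t\le T$, we have $\|S^t\|_\fro\le3\delta_{t-1}+1/n$ and $\|N^t\|_{\max}\le\sqrt\eps$.
Clipping does not increase the error, so
$|\hat\theta^t_{ij}-\theta_{ij}|\le|S^t_{ij}|+\sqrt\eps$.

If $|S^t_{ij}|\ge\sqrt\eps$, the first bound in \eqref{eq:Delta} gives
$|\Delta(\hat\Theta^t)_{ij}|\le|S^t_{ij}|/6$. Otherwise the second bound gives
$|\Delta(\hat\Theta^t)_{ij}|\le(2\sqrt\eps)^D$. By \eqref{eq:scales},
\[
\delta_t\le\tfrac16\|S^t\|_\fro+\sqrt{np}\,(2\sqrt\eps)^D\le\tfrac12\delta_{t-1}+\tfrac1n .
\]
Since $\delta_0\lesssim\sqrt{np}$ and $T\ge\log^2n$, both $\delta_{T-1}$ and $\delta_T$ are at
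most $3/n$. Finally, $\|\hat\Theta-\Theta\|_{\max}\le10/n+\|N^T\|_{\max}\prec\eps$.\qed

\subsection{Technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $f=h^{-1}$, which is smooth on $h(\cR)$. Taylor's formula with integral remainder gives
\[
f(\mu)=\sum_{k<D}\frac{f^{(k)}(m)}{k!}(\mu-m)^k+(\mu-m)^D\varrho(\mu,m),
\]
with $\varrho$ continuous on $h(\cR)^2$. By the Weierstrass theorem, for any $\zeta>0$ we can
replace $\varrho$ by a bivariate polynomial with uniform error at most $\zeta$. Put
$\mu=h(\theta)$ and $m=h(t)$. The right side becomes a polynomial in $h(\theta)$ whose
coefficients are continuous in $t$. It differs from $\theta$ by at most
$\zeta\|h'\|_\infty^D|\theta-t|^D$. Choose $\zeta$ such that
$\zeta\|h'\|_\infty^D(1\vee\operatorname{diam}\cR)^{D-1}\le1/12$.
\end{proof}

\begin{lemma}[Noise bounds]\label{lem:noise}
Let $E$ be a centered pseudo-response at a fixed guess, or the matrix with entries
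$y^\circ_{ij}/q_0-\mu_{ij}$. For any pair of vectors $(u,u')$ independent of $E$,
\[
u^\top Eu'\prec\|u\|\|u'\|,\qquad\|Eu'\|\prec\sqrt n\,\|u'\|,\qquad\|E\|\prec\sqrt{n\vee p}.
\]
\end{lemma}

\begin{proof}
Each moment of $F_{\mu,q}$ is bounded uniformly in $\mu\in h(\cR)$, $\phi\in[C^{-1},C]$ and
$q\le1$. The coefficients of $\pi_k$ are $O(q^{-k})$. Hence, for every $m\ge2$, the entries of
$E$ have $L^m$ norm at most $C_m(\log n)^{3k_0}$.

For independent centered variables $\eta_i$, the Marcinkiewicz--Zygmund and Minkowski
inequalities give $\|\sum_ia_i\eta_i\|_{L^m}\le C'_m\|a\|\max_i\|\eta_i\|_{L^m}$. Markov's
inequality with large $m$ proves the first claim. The second follows by taking $u=e_i$ for
each $i$.

For the third claim, fix $c>0$ and truncate the entries at $n^c$. W.o.p.\ this changes no
entry, and it changes the means by $O(n^{-A})$ for every $A$. The matrix Bernstein inequality
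\citep[Theorem 1.6]{tropp} concerns sums of independent centered $n\times p$ matrices of norm
at most $b$, with variance parameter $v$. It bounds the probability that the norm of the sum
exceeds $x$ by $(n+p)\exp\{-x^2/(2v+2bx/3)\}$. Apply it to the recentered entries, with
$b=2n^c$, $v\le(n\vee p)n^{2c}$ and $x=n^{2c}\sqrt{n\vee p}$.
\end{proof}

\section{Asymptotic normality of the corrected estimator}\label{app:main}

\subsection{Preparatory definitions}

Fix $j$ and omit it from $\hat c_j$, $c^*_j$, $w_{ij}$, $\theta_{ij}$ and similar symbols. All
bounds are uniform in $j$. Put $s=\|c^*\|$. The weights $w_i$ and $\hat w_i$ are bounded above
and away from zero, and $U^\top c^*=e_1$. Therefore
\begin{equation}\label{eq:s}
s\asymp\sigma_j/\sqrt n,\qquad s\ge1/\|Xe_1\|\gtrsim n^{-1/2},\qquad
\max_i|c^*_i|\lesssim\eps^2s .
\end{equation}
The last bound uses $W^{-1}c^*\in\col(U)$ and \eqref{eq:lev}. From \eqref{eq:scales} and
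\eqref{eq:s},
\begin{equation}\label{eq:b}
\sqrt n\,\|b_\cC\|/\lambda\le\eps^2n^{-1/2}\lesssim\eps^2s .
\end{equation}

Let $G_l=\Psi_l-\Theta$ for the pseudo-responses of Section~\ref{sec:inf}. By
Theorem~\ref{thm:est}, their conditional mean has Frobenius norm at most $3/n$ w.o.p. Each
$G_l$ therefore satisfies the three bounds of Lemma~\ref{lem:noise}, for vectors that do not
depend on its own piece.

\subsection{Proof of Theorem~\ref{thm:main}}

Since $X^\top\hat c=e_1$, identity \eqref{eq:id} gives
\[
\hat b_{j1}-b_{j1}=\hat c^\top(\tilde y_j-\Theta e_j)
-\hat c^\top\big(\Psi_{2D+1,\cC}\hat v^D_j-\Theta_\cC v_j\big).
\]
By Lemma~\ref{lem:work}, the first term is $\sigma_j\xi_j/\sqrt{nq_0}+O_\prec(\eps s)$. By
Lemma~\ref{lem:proj}, the second term is $O_\prec(\eps s)$. Theorem~\ref{thm:est} gives
$\max_i|\hat w_i-w_i|\prec\eps$, and Lemma~\ref{lem:weights} gives
$\|\hat c-c^*\|\prec\eps s$. Hence $q_0\hat\sigma_j^2/\sigma_j^2=1+O_\prec(\eps)$. Because
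$\xi_j\prec1$ and $s\asymp\sigma_j/\sqrt n$, the first two claims follow, after a union bound
over $j$.

By \eqref{eq:s}, we can write
\begin{equation}\label{eq:xi}
\xi_j=\sum_ia_i(y^\circ_{i}-q_0\mu_{i}),\qquad \sum_ia_i^2\lesssim1,\qquad
\max_i|a_i|\lesssim\eps^2 ,
\end{equation}
with deterministic $a_i$. The Berry--Esseen theorem places $\xi_j$ within Kolmogorov distance
$O(\eps^2)$ of $\cN(0,1)$. The remainder in the first claim is at most $n^{-\kappa'}$ w.o.p.,
which proves the last claim.\qed

\subsection{Technical lemmas}

\begin{lemma}[Weights]\label{lem:weights}
$\|\hat c-c^*\|+\lambda^{-1/2}\|L^\top\hat c\|\prec\eps s$.
\end{lemma}

\begin{proof}
Write $G=G_{0,\cC}$, $\delta=\hat c-c^*$, $x=\|\delta\|$ and
$y=\lambda^{-1/2}\|L^\top\hat c\|$. Every feasible $c$ satisfies
$\Theta_\cC^\top c=b_\cC+L^\top c$. Since $Lb_\cC=0$,
\[
\|\Psi_{0,\cC}^\top c\|^2=\|b_\cC\|^2+2c^\top Gb_\cC+\|L^\top c+G^\top c\|^2 .
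\]
The vector $c^*$ is feasible and $L^\top c^*=0$. Comparing the objective in
\eqref{eq:weights} at $\hat c$ and at $c^*$ gives
\begin{equation}\label{eq:basic}
\sum_i\frac{\delta_i^2}{\hat w_i}+\frac{\|L^\top\hat c+G^\top\hat c\|^2}\lambda
\le-2\sum_i\frac{c_i^*\delta_i}{\hat w_i}+\frac{\|G^\top c^*\|^2}\lambda
-\frac{2\delta^\top Gb_\cC}\lambda .
\end{equation}

We bound the right side term by term. Write $W^{-1}c^*=x_0+z_0$ with $x_0\in\col(X)$ and
$z_0\in\col(Z)$. Then $\|z_0\|\lesssim s$ by \eqref{eq:angle}. Since $X^\top\delta=0$ and
$L^\top\delta=L^\top\hat c$,
\[
\Big|\sum_ic_i^*\delta_i/w_i\Big|=|z_0^\top\delta|\lesssim s\|P_Z\delta\|
\le s\|L^\top\delta\|/\sigma_*\le\eps sy .
\]
Replacing $w_i$ by $\hat w_i$ changes this sum by $O_\prec(\eps sx)$. Since
$\|G\|^2/\lambda\prec\eps^2$, the second term is $O_\prec(\eps^2s^2)$. By
Lemma~\ref{lem:noise} and \eqref{eq:b}, the third term is $O_\prec(\eps^2sx)$.

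On the left of \eqref{eq:basic}, the second term is at least
$y^2/2-\|G\|^2(s+x)^2/\lambda$. Altogether,
\[
x^2+y^2\prec\eps s(x+y)+\eps^2(s^2+x^2).
\]
The term $\eps^2x^2$ can be absorbed on the left, and then $x+y\prec\eps s$.
\end{proof}

\begin{lemma}[Working responses]\label{lem:work}
$\hat c^\top(\tilde y_j-\Theta e_j)=\sigma_j\xi_j/\sqrt{nq_0}+O_\prec(\eps s)$.
\end{lemma}

\begin{proof}
Let $\eta_i=y_i^\circ/q_0-\mu_i$ and $f_{ik}=h^{(k)}(\hat\theta_i)/\{k!\,h'(\hat\theta_i)\}$.
The $f_{ik}$ are bounded. Expanding $\mu_i=h(\theta_i)$ around $\hat\theta_i$ in
\eqref{eq:work} gives
\[
\tilde y_i-\theta_i=\frac{\eta_i}{h'(\hat\theta_i)}
-\sum_{k=2}^Df_{ik}\Big\{\prod_{l=1}^k(\tilde\theta_i^{(l)}-\hat\theta_i)
-(\theta_i-\hat\theta_i)^k\Big\}+O_\prec(\eps^{D+1}).
\]
Multiply by $\hat c_i$ and sum over $i$. The remainder contributes
$O_\prec(s\sqrt n\,\eps^{D+1})=O_\prec(\eps s)$.

For the first term, consider the vector with entries
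$\hat c_i/h'(\hat\theta_i)-c_i^*/h'(\theta_i)$. It is independent of $Y^\circ$, and its norm is
$O_\prec(\eps s)$ by Theorem~\ref{thm:est} and Lemma~\ref{lem:weights}. By
Lemma~\ref{lem:noise},
\[
\sum_i\hat c_i\eta_i/h'(\hat\theta_i)=\sum_ic^*_i\eta_i/h'(\theta_i)+O_\prec(\eps s)
=\sigma_j\xi_j/\sqrt{nq_0}+O_\prec(\eps s).
\]

By telescoping, the term of order $k$ equals
$\sum_{l=1}^ka^{(l)\top}(\tilde\Theta^{(l)}-\Theta)e_j$, where
\[
a^{(l)}_i=\hat c_if_{ik}(\theta_i-\hat\theta_i)^{l-1}
\prod_{m=l+1}^k(\tilde\theta_i^{(m)}-\hat\theta_i).
\]
This product contains $k-1\ge1$ differences. Each is $O_\prec(\eps)$ uniformly in $i$, by
Theorem~\ref{thm:est} and Proposition~\ref{prop:den}. Hence $\|a^{(l)}\|\prec\eps s$. The
vector $a^{(l)}$ does not depend on the pieces used in the $l$th call of $\cD(\hat\Theta)$.
Apply Proposition~\ref{prop:den} conditionally on all other pieces. As
$\|S\|_\fro\le10/n$ w.o.p., we obtain
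$a^{(l)\top}(\tilde\Theta^{(l)}-\Theta)e_j\prec\|a^{(l)}\|\prec\eps s$.
\end{proof}

\begin{lemma}[Regression on the reference genes]\label{lem:proj}
$\hat c^\top(\Psi_{2D+1,\cC}\hat v_j^D-\Theta_\cC v_j)\prec\eps s$.
\end{lemma}

\begin{proof}
We have $\|H\|\le\lambda^{-1/2}$ and $\|H\Psi_{0,\cC}\|\le1$. Also $HX=0$, so
$H\Theta_\cC=HL$. Since $\|G_l\|\prec\omega$,
\begin{equation}\label{eq:H}
\|HL\|\le2\ \text{ and }\ \|H\Psi_{l,\cC}\|\le2\ \text{ w.o.p.},\qquad
\|H\Psi_le_j\|\prec\sqrt{n/\lambda}\le\eps .
\end{equation}

\paragraph{Part (1) The noiseless iteration.}
Let $v^D$ be the result of \eqref{eq:v} when $\Psi_1,\dots,\Psi_{2D}$ are replaced by
$\Theta$. Because $H\Theta e_j=HLv_j$,
\[
v_j-v^D=\Lambda^Dv_j,\qquad \Lambda=I-(HL)^\top HL .
\]
The symmetric matrix $\Lambda$ leaves $\col(\Gamma_\cC)$ invariant. Let $v$ be a unit vector
in this space. By \eqref{eq:perp}, $v=(P_X^\perp L)^\top a$ for some $a$ with
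$\|a\|\lesssim1/\sigma_*$. Thus $v=Q^\top a-G_{0,\cC}^\top P_X^\perp a$, and
\[
\big(1-\|H\Psi_{0,\cC}v\|^2\big)^{1/2}
=\sqrt\lambda\,\big\|(Q^\top Q+\lambda I)^{-1/2}v\big\|
\le\big(\sqrt\lambda+\|G_0\|\big)\|a\|\prec\eps .
\]
Moreover $\|H\Psi_{0,\cC}-HL\|\prec\eps$. Hence $v^\top\Lambda v=1-\|HLv\|^2\prec\eps$,
simultaneously for all such $v$. The restriction of $\Lambda$ to $\col(\Gamma_\cC)$ therefore
has norm $O_\prec(\eps)$. By \eqref{eq:scales} and \eqref{eq:perp},
\[
\hat c^\top\Theta_\cC(v^D-v_j)\prec s\sqrt{np}\,\eps^D\le\eps s .
\]

\paragraph{Part (2) The fluctuation.}
It remains to bound $\hat c^\top\Psi_{2D+1,\cC}\hat v^D_j-\hat c^\top\Theta_\cC v^D$. The first
quantity is a bounded number of signed monomials
\[
\hat c^\top\Psi_{l_0,\cC}\,(H\Psi_{l_1,\cC})^\top(H\Psi_{l_2,\cC})\cdots
(H\Psi_{l_{2k-1},\cC})^\top(H\Psi_{l_{2k}}e_j),\qquad k\ge1,
\]
each with distinct nonzero indices. The second quantity consists of the same monomials with
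$\Theta$ in place of every $\Psi$. Telescope the difference so that its $m$th term has
$\Theta$ in positions $0,\dots,m-1$, has $G_{l_m}$ in position $m$, and keeps the later
factors. The vectors on the two sides of $G_{l_m}$ do not depend on its piece, so
Lemma~\ref{lem:noise} applies. Let $u=\Theta_\cC^\top\hat c=b_\cC+L^\top\hat c$. There are
three cases.

If $m=0$, the two vectors have norms $O_\prec(s)$ and $O_\prec(\eps)$, by \eqref{eq:H}.

If $m=1$, one vector is $u$. The other has norm
$O_\prec(\|H\|\sqrt{n/\lambda})=O_\prec(\sqrt n/\lambda)$. By \eqref{eq:b} and
Lemma~\ref{lem:weights},
\[
\|u\|\sqrt n/\lambda\prec\eps^2s+\eps s\sqrt{n/\lambda}\lesssim\eps^2s .
\]

If $m\ge2$, the term begins with $(HLu)^\top$. Since $Lb_\cC=0$, we have
$\|HLu\|\le\|HL\|\|L^\top\hat c\|\prec\eps s\sqrt\lambda$. The factor $H$ next to $G_{l_m}$
contributes $\lambda^{-1/2}$, and all other factors are $O_\prec(1)$.

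In each case the term is $O_\prec(\eps s)$.
\end{proof}

\section{Remaining proofs}\label{app:rest}

We use the following consequence of \citet[Theorem 4.6.1]{vershynin}. If an $m\times k$ matrix
has i.i.d.\ isotropic rows of bounded sub-Gaussian norm and $k=o(m)$, then all its singular
values are $(1+o_\PP(1))\sqrt m$.

\subsection{Proof of Proposition~\ref{prop:mle}}

Choose integers $m$ and $r$ such that $p=n=2m(r+1)$, $r/\sqrt n\to\rho$ and $r\le n^{3/4}$.
Let $X$ consist of the indicator of the first half of the sample and an intercept. Divide the
first half into $r+1$ batches of size $m$. Let $\col(Z)$ consist of the vectors that are
constant on batches, vanish on the second half, and sum to zero. Then $P_XP_Z=0$. Take $B=0$,
$\gamma_j=0$ and $\cC=[p]\setminus\{j\}$.

The batch effects of the genes in $\cC$ are the rows of a $(p-1)\times(r+1)$ sign matrix, each
centered to sum to zero. By the fact above, the sign matrix can be chosen with smallest
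singular value of order $\sqrt p$. Then $\sigma_*^2\gtrsim mp\gtrsim n^{5/4}$, and the
assumptions hold with $\kappa=1/20$.

For gene $j$, all responses are Poisson with mean one, and $\sigma_j=2$. Let $\bar y_k$ be the
mean of batch $k$, and let $\bar y_0$ be the mean of the second half. With probability tending
to one, all these means are within $m^{-1/3}$ of one. On that event,
\begin{align*}
\check b_{j1}&=\frac1{r+1}\sum_{k=1}^{r+1}\log\bar y_k-\log\bar y_0\\
&=\Big(\frac1{r+1}\sum_{k=1}^{r+1}\bar y_k-\bar y_0\Big)
-\frac{1+o(1)}{2(r+1)}\sum_{k=1}^{r+1}(\bar y_k-1)^2+O_\PP(n^{-1}).
\end{align*}
The first term, multiplied by $\sqrt n/2$, converges to $\cN(0,1)$. Since $r\to\infty$,
Chebyshev's inequality shows that the subtracted term is
$(1+o_\PP(1))/(2m)=(1+o_\PP(1))\,r/n$.\qed

\subsection{Proof of Corollary~\ref{cor:dwr}}

For any $v\ne0$, we have $\|\Gamma v\|_\infty\le C\|v\|$ and
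$\|\Gamma v\|\ge\sqrt{p/C}\,\|v\|$. Hence
$\|\Gamma v\|_1\ge\|\Gamma v\|^2/\|\Gamma v\|_\infty\gtrsim\sqrt p\,\|\Gamma v\|$. Applied to
the columns of $P_\Gamma B$, this shows that \eqref{eq:ratio} forces $\Gamma^\top B=0$ for
large $p$.

If $p\le n^2$, then $\cC=[p]$ and \eqref{eq:norm} holds. If $p>n^2$, recall that $r$ is
bounded. Chebyshev's inequality for sampling without replacement gives
$\|\Gamma_\cC^\top B_\cC\|_\fro/|\cC|=O_\PP(1/n)$, and
$\Gamma_\cC^\top\Gamma_\cC/|\cC|\succeq I/(2C)$ with probability tending to one. The
normalization of Proposition~\ref{prop:id} then moves every $b_{l1}$ by $O_\PP(1/n)$, uniformly
in $l$. This is negligible because $\sigma_j\gtrsim1$. We may therefore assume \eqref{eq:norm}.

The following bounds hold with probability tending to one. Let $Z'$ be the matrix of residual
confounders, whose rows are uncorrelated with those of $X$. All singular values of $[X,Z']$
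are of order $\sqrt n$. Thus $\|Xe_1\|^2\lesssim n$ and
$\max_i(P_X)_{ii}\lesssim d\log n/n$, and the smallest singular value of
$P_X^\perp Z=P_X^\perp Z'$ is of order $\sqrt n$. Also $\|Z\|\lesssim\sqrt n$, because
$\|Z\Gamma_\cC^\top\|_\fro\le\|\Theta_\cC\|_\fro\lesssim\sqrt{np'}$. It follows that
$\|P_XP_Z\|$ is bounded away from one and that $\sigma_*^2\gtrsim np'$.

Finally, $m_*\le2C\max\{p',n\sqrt{p'}\}$ and
\[
\frac{np'}{\max\{p',n\sqrt{p'}\}}=n\wedge\sqrt{p'}\ge n^{a/2}\gg n^{4\kappa}.
\]
Assumptions~\ref{a:model}--\ref{a:latent} and \eqref{eq:lambda} therefore hold, with a larger
constant in place of $C$ in the assumptions. Apply Theorem~\ref{thm:main} conditionally on
$(X,Z,\cC)$.\qed

\subsection{Proof of Proposition~\ref{prop:sim}}

\paragraph{Tails of the oracle scores.}
We use Cram\'er's tilting argument. Let $\chi$ be the cumulant generating function of $\xi_j$,
and let $0\le x\le\log n$. By \eqref{eq:xi},
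\[
\chi(x)=x^2/2+O(\eps^2x^3),\qquad\chi'(x)=x+O(\eps^2x^2),\qquad\chi''(x)=1+O(\eps^2x).
\]
Under the law tilted by $e^{x\xi_j}$, the variables $y^\circ_{ij}$ remain independent and have
bounded third moments. By the Berry--Esseen theorem, $\xi_j-x$ is then within Kolmogorov
distance $O(\eps^2\log^2n)$ of $\cN(0,1)$. The function $u\mapsto e^{-xu}1\{u\ge0\}$ has total
variation at most two. Writing $\EE_x$ for the tilted expectation,
\begin{align*}
\PP(\xi_j\ge x)&=e^{\chi(x)-x^2}\,\EE_x\big[e^{-x(\xi_j-x)}1\{\xi_j\ge x\}\big]\\
&=e^{\chi(x)-x^2}\big[e^{x^2/2}\{1-\Phi(x)\}+O(\eps^2\log^2n)\big]
=(1+o(1))\{1-\Phi(x)\}.
\end{align*}
The last step uses $e^{x^2/2}\{1-\Phi(x)\}\gtrsim1/(1+x)$. The same argument applies to
$-\xi_j$. Let $z(u)=\Phi^{-1}(1-u/2)$. Since $z(\alpha/p)\lesssim\sqrt{\log n}$,
\begin{equation}\label{eq:tail}
\PP\big(|\xi_j|\ge z(u)\pm\sqrt\eps\big)=(1+o(1))\,u
\qquad\text{uniformly in }j\text{ and }u\in[\alpha/p,\alpha].
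\end{equation}

\paragraph{Type-I error and family-wise error.}
By Theorem~\ref{thm:main}, $\max_{j\in\cN_p}|t_j-\xi_j|\le\sqrt\eps$ w.o.p. Part (a) follows
from \eqref{eq:tail} with $u=\alpha$, the independence of the $\xi_j$, and Chebyshev's
inequality. Part (b) follows from \eqref{eq:tail} with $u=\alpha/p$ and a union bound.

\paragraph{False discovery rate.}
For real $k\in[1,p]$, let $n_0(k)$ count the $j\in\cN_p$ with
$|\xi_j|\ge z(\alpha k/p)-\sqrt\eps$. W.o.p., the number of false discoveries is at most
$n_0(R)$ whenever $R\ge1$. By independence and \eqref{eq:tail},
$\operatorname{Var}n_0(k)\le\EE n_0(k)\le(1+o(1))\alpha k$.

Choose $k_n\to\infty$ with $\PP(R\ge k_n)\to1$, and fix $\eta>0$. Consider the grid that
consists of $p$ and the points $k_n(1+\eta)^l\le p$, $l\ge0$. By Chebyshev's inequality, the
probability that $n_0(k)>(\alpha+\eta)k$ at some grid point is $O_\eta(1/k_n)$. By
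monotonicity, $n_0(k)/k\le(\alpha+\eta)(1+\eta)$ for all $k\in[k_n,p]$, with probability tending
to one. This bounds the false discovery proportion. Since that proportion is at most one, the
bound on its expectation follows.

For the last assertion, note that $p\to\infty$, because
$n^{1+4\kappa}\le\sigma_*^2\lesssim np$. The tail bound gives
$\max_j|\xi_j|\le1.5\sqrt{\log p}$ with probability tending to one. By
Theorem~\ref{thm:main}, all genes with $\sqrt n|b_{j1}|/\sigma_j\ge3\sqrt{\log p}$ then have
$|t_j|\ge(1.5-o(1))\sqrt{\log p}>z(\alpha/p)$. They are all rejected, so $R\to\infty$ in
probability.\qed

\end{document}
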